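\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cube}{\{\pm1\}^d}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Order of Entropic Symmetrization Resistance\\ on the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
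A symmetrizer of a random vector $X$ is an independent random vector $Y$ for which $X+Y$ is symmetric about zero. Madiman and Pollard (2026) proved that $H(Y)\ge H(X)/d$ whenever $X$ takes values in $\cube$ and all its coordinates are asymmetric. We show that the best constant for this class lies between $1/d$ and $6.1/d$. If each coordinate has mean at least $\gamma$ in absolute value, we prove the dimension-free inequality $H(Y)e^{H(Y)}\ge\gamma H(X)$, in nats, and show that the best constant has order $\log(2+\gamma d)/d$, uniformly for $0\le\gamma\le1/2$. We also find a sharp threshold. For $0<\alpha<\log 2$, there are vectors with asymmetric coordinates, entropy at least $\alpha d$, and symmetrizers of entropy bounded in $d$ if and only if $\alpha<1/2$. For $\alpha=1/2-\varepsilon$ and large $d$, the least entropy needed is $\log(1/\varepsilon)+O(1)$.
\end{abstract}

\noindent\textbf{Keywords:} symmetrization; entropy; hypercube; characteristic function; P\'olya urn.

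\noindent\textbf{MSC2020:} 60E15; 60E10; 94A17.

\section{Introduction}

The asymmetry of a probability distribution can be measured by the amount of independent noise that is needed to remove it. Call $Y$ a \emph{symmetrizer} of a random vector $X$ if $Y$ is independent of $X$ and $X+Y$ is symmetric about zero. An independent copy of $-X$ always qualifies, and one would like to know how much can be saved by a better choice. We study this question for vectors of dependent bits, with the cost measured by the Shannon entropy $H$. All logarithms are natural.

The subject begins with Kagan, Mallows, Shepp, Vanderbei and Vardi \cite{KMSVV}, who proved that no variance can be saved when $X$ is an asymmetric Bernoulli variable. Pal \cite{Pal} found another proof, and Chakraborty \cite{Cha} studied noncommutative analogues. Madiman and Pollard \cite{MP} introduced the entropic problem and proved that no entropy can be saved either. Li \cite{Li} obtained sharp results for exponential variables, and for geometric variables with integer-valued symmetrizers.

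Call $X\in\cube$ \emph{admissible} if each coordinate is asymmetric, that is, $0<|\E X_i|<1$ for all $i$. Madiman and Pollard \cite[Section 4.2]{MP} showed that every symmetrizer $Y$ of an admissible $X$ satisfies
\begin{equation}\label{eq:MP}
H(Y)\ge\frac1d\,H(X).
\end{equation}
They obtained the constant $1$ when $Y$ has independent coordinates, and observed that no positive constant is possible if $X$ may have symmetric coordinates. The proof of \eqref{eq:MP} uses only one coordinate of $Y$, so one might expect the factor $1/d$ to be far from the truth. We know of no earlier admissible example that even rules out the constant $1$.

\begin{definition}
Following \cite{MP}, let $A_H(X)$ be the infimum of $H(Y)$ over the symmetrizers $Y$ of $X$. For $0\le\gamma<1$ and $0<\alpha<\log2$, put
\begin{align*}
c_d(\gamma)&=\inf\{A_H(X)/H(X): X\in\cube\text{ admissible},\ |\E X_i|\ge\gamma\text{ for all }i\},\\
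F_d(\alpha)&=\inf\{A_H(X): X\in\cube\text{ admissible},\ H(X)\ge\alpha d\}.
\end{align*}
\end{definition}

Thus $c_d(0)$ is the best constant in \eqref{eq:MP}. The first main result says that \eqref{eq:MP} has the correct order, and that a fixed bias improves it by exactly a logarithmic factor (see Theorems~\ref{thm:free} and~\ref{thm:order} and Corollary~\ref{cor:upper}).

\begin{theorem}\label{thm:A}
For every $d\ge1$ we have $1/d\le c_d(0)\le 6.1/d$. There is an absolute constant $C$ such that, for all $d\ge1$ and $0\le\gamma<1$,
\[
\frac{\log(2+\gamma d)}{2d}\le c_d(\gamma)\le\frac{C}{1-\gamma}\cdot\frac{\log(2+\gamma d)}{d}.
\]
Moreover, if $X\in\cube$ has $|\E X_i|\ge\gamma$ for all $i$, then every symmetrizer $Y$ of $X$ satisfies
\[
H(Y)\,e^{H(Y)}\ge\gamma H(X).
\]
\end{theorem}

The examples behind the bound $6.1/d$ have entropy linear in $d$ and symmetrizers of bounded entropy. The second main result determines the entropy rates at which this can happen (see Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}). The threshold is half a nat, or about $0.721$ bits, per coordinate.

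\begin{theorem}\label{thm:B}
For $0<\alpha<\log 2$, the sequence $F_d(\alpha)$ is bounded if $\alpha<1/2$ and tends to infinity if $\alpha\ge1/2$. More precisely, for $0<\varepsilon\le1/4$,
\[
\log\frac1\varepsilon-3\le\liminf_{d\to\infty}F_d\Big(\frac12-\varepsilon\Big)\le\sup_{d\ge1}F_d\Big(\frac12-\varepsilon\Big)\le\log\frac1\varepsilon+1.
\]
\end{theorem}

Above the threshold we do not determine the growth of $F_d(\alpha)$. For fixed $\alpha\in(1/2,\log2)$ we show that it is at least of order $\log\log d$ and at most of order $\sqrt d\log d$. We also show that the factor $1/d$ in the covariance inequality of \cite{MP} is optimal up to a logarithm.

The examples of cheap symmetrizers on the cube in \cite{MP} rely on symmetric coordinates, which admissibility excludes. We start instead from a symmetric law whose characteristic function has no zeros on a family of slabs. Such a law divides, under convolution, a low-entropy law carried by the diagonal. The quotient is only a signed measure, but we show that positivity can be restored at small cost after the law is made asymmetric. Conversely, a symmetrizer of small entropy forces the real part of the characteristic function of $X$ to be nonnegative on a subspace of small codimension. This leads to an extremal problem for positive definite functions, in the spirit of those of Tur\'an (see \cite{KR}), in which P\'olya's urn is asymptotically optimal.

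Section~\ref{sec:general} develops these two mechanisms. Section~\ref{sec:bias} treats the dependence on the bias, and Section~\ref{sec:bounded} establishes the threshold. Section~\ref{sec:above} concerns larger entropy rates, and Section~\ref{sec:var} concerns covariance. Open questions are collected in Section~\ref{sec:remarks}.

\section{Symmetrization in $\R^d$}\label{sec:general}

\subsection{General observations}

As in \cite{MP}, symmetrizers are discrete and have finite expectation. No moment condition is used in the lower bounds proved here. We identify a discrete law with its probability mass function (PMF), and $C$ denotes an absolute constant that may change from line to line. We write $H_B(p)=-p\log p-(1-p)\log(1-p)$.

For a random vector $Z$, let $\varphi_Z(t)=\E e^{it\cdot Z}$ and $R_Z(t)=\E\cos(t\cdot Z)$. An independent $Y$ symmetrizes $X$ exactly when $\varphi_X\varphi_Y$ is real. Let $\be_1,\dots,\be_d$ be the standard basis, $\one=(1,\dots,1)$, and $s(t)=t\cdot\one$. For $X\in\cube$,
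\begin{equation}\label{eq:anti}
\varphi_X(t+\pi\be_j)=-\varphi_X(t).
\end{equation}

For a summable $u:\Z^d\to\R$, write $\hat u(t)=\sum_yu(y)e^{it\cdot y}$ and $u_-(y)=u(-y)$, and call $u$ \emph{even} if $u=u_-$. The $n$th convolution power of $u$ is $u^{*n}$. For a seminorm $N$ on $\R^d$, put
\[
\|u\|_N=\sum_y|u(y)|\,(1+N(y)).
\]
This norm is invariant under reflection and satisfies $\|u*v\|_N\le\|u\|_N\|v\|_N$. We denote it by $\|u\|_*$ when $N(y)=\max_i|y_i|$.

Throughout, $U$ is the uniform PMF on $\cube$, and
\[
D=\tfrac12(\delta_{\one}+\delta_{-\one}),\qquad\Delta=\tfrac12(\delta_{\one}-\delta_{-\one}).
\]
Note that $\hat D(t)=\cos s(t)$.

\subsection{Symmetrizers from signed multiples}

If $w$ is even, then so is $f*(f_-*w)$. Hence $f_-*w$ symmetrizes $f$ whenever it is a PMF; compare \cite[Lemma 2.7]{MP}. The next lemma repairs a small failure of positivity.

\begin{lemma}\label{lem:repair}
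Let $f_0$ be an even PMF on $\cube$, let $a=f_0(\one)$, and let $0<\gamma<1$ with $\gamma\le2a$. Then $f=f_0+\gamma\Delta$ is an admissible PMF whose coordinates all have mean $\gamma$.

Let $w:\Z^d\to\R$ be even and let $g_0$ be a PMF on $\Z^d$, both with finite norm $\|\cdot\|_*$. Put
\[
q=f_0*w-g_0-\gamma\Delta*w.
\]
Then $f$ has a symmetrizer $g=(g_0+r)/(1+\|r\|_1)$ with $r\ge0$, where
\[
\|r\|_N\le\frac9a\,\|q\|_N
\]
for every seminorm $N$ that is at most $1$ on $\cube$. The support of $r$ lies within $\ell^\infty$-distance $2$ of $\supp q\cup(-\supp q)$.
\end{lemma}

\begin{proof}
The first assertion is immediate. Since $f_-=f_0-\gamma\Delta$, we have $q=f_-*w-g_0$. Define
\[
v(y)=\frac{|q(y-\one)|+|q(-y-\one)|}{a},\qquad r=q+f_-*v.
\]
The function $v$ is even and nonnegative, and $(f_-*v)(y)\ge f(\one)\,v(y+\one)\ge|q(y)|$. Thus $r\ge0$. Also $g_0+r=f_-*(w+v)$, so $f*g$ is even. Finally, $\|v\|_N\le4\|q\|_N/a$ and $\|f_-\|_N\le2$, which gives the norm bound. The support is read off from the definition.
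\end{proof}

\begin{lemma}\label{lem:mix}
Let $g_0$ be a PMF on $\Z^d$, let $r\ge0$ be summable, and put $\rho=\|r\|_1/(1+\|r\|_1)$. Then
\[
H\Big(\frac{g_0+r}{1+\|r\|_1}\Big)\le H(g_0)+H_B(\rho)+d\,\|r\|_*.
\]
\end{lemma}

\begin{proof}
We may assume $r\ne0$. With $g_1=r/\|r\|_1$, the left side is at most $H_B(\rho)+H(g_0)+\rho H(g_1)$. Compare $g_1$ with the PMF proportional to $e^{-\sum_i|y_i|}$. Since $\sum_{k\in\Z}e^{-|k|}<e$, Gibbs' inequality gives $H(g_1)\le d\|g_1\|_*$. It remains to note that $\rho\|g_1\|_*\le\|r\|_*$.
\end{proof}

Our main choice of $g_0$ is a smoothed lattice version of Bohman's band-limited law of least variance \cite{Boh}.

\begin{lemma}\label{lem:window}
Let $0<\sigma\le\pi/4$ and $\tau>0$. There is an integer-valued $J$, symmetric about zero, with $\E J^2\le\pi^2/(4\sigma^2)+\tau$, such that the PMF $g_0$ of $2J\one$ has the following properties:
\begin{enumerate}[(i)]
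\item $\hat g_0$ is $C^\infty$, and $\hat g_0(t)=0$ whenever $\dist(s(t),\pi\Z)\ge\sigma$;
\item $\|\Delta*g_0\|_1\le\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Approximate $\cos(\pi\theta/(2\sigma))$ in the Sobolev space $H^1_0(-\sigma,\sigma)$ and normalize. This gives a real, even, smooth function $\beta$, compactly supported in $(-\sigma,\sigma)$, with
\[
\frac1{2\pi}\int\beta^2=1,\qquad\frac1{2\pi}\int(\beta')^2\le\frac{\pi^2}{4\sigma^2}+\tau.
\]
Regard $\beta$ as $2\pi$-periodic, let $\beta_j$ be its Fourier coefficients, and set $\Prob(J=j)=\beta_j^2$. By Parseval's identity, this is a PMF with the stated second moment. The function $\varphi_J$ is the convolution of $\beta$ with itself on the circle, and $\hat g_0(t)=\varphi_J(2s(t))$. This proves (i).

Since $|e^{i\theta}-1|\le\sigma$ on $(-\sigma,\sigma)$, Parseval's identity gives $\sum_j(\beta_{j+1}-\beta_j)^2\le\sigma^2$. By Cauchy--Schwarz, $\|\Delta*g_0\|_1=\frac12\sum_j|\beta_{j+1}^2-\beta_j^2|\le\sigma$.
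\end{proof}

\subsection{Sign changes of characteristic functions}

The following consequence of admissibility does not weaken as the biases tend to zero.

\begin{lemma}\label{lem:sign}
Let $Y$ symmetrize an admissible $X$. If $R_X(t_0)R_X(t_1)<0$, then $R_Y$ vanishes somewhere on the segment from $t_0$ to $t_1$.
\end{lemma}

\begin{proof}
Suppose not. Then $R_Y$ is nonzero and of constant sign on an open convex neighborhood $\Omega$ of the segment. On $\Omega$, the function $\psi=\varphi_X\varphi_Y/|\varphi_Y|^2$ is real and continuous, and $\varphi_X=\psi\,\overline{\varphi_Y}$. Thus $R_X=\psi R_Y$, so $\psi(t_0)\psi(t_1)<0$.

Join $t_0$ to $t_1$ inside $\Omega$ by a path $\Gamma$ consisting of finitely many segments parallel to coordinate axes. For all small $z\in\R^d$, the path $\Gamma+z$ lies in $\Omega$ and $\psi$ has opposite signs at its ends. Hence $\varphi_X$ has a zero on $\Gamma+z$.

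On the other hand, for each $j$ we can write $\varphi_X(t)=A_j(t)e^{it_j}+B_j(t)e^{-it_j}$, where the trigonometric polynomials $A_j$ and $B_j$ do not depend on $t_j$. The real analytic function $Q_j=|A_j|^2-|B_j|^2$ satisfies $Q_j(0)=\E X_j\ne0$, so it is nonzero almost everywhere. If $Q_j(t)\ne0$, then $\varphi_X$ has no zero on the line $t+\R\be_j$. Applying this to each segment of $\Gamma$ shows that, for almost every $z$, there is no zero of $\varphi_X$ on $\Gamma+z$. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:subspace}
Let $Y$ symmetrize an admissible $X$, with $H(Y)\le B<\infty$, and let $0<\eta\le1/2$. There is a subspace $W\subseteq\R^d$ such that
\[
\dim W\le e^{B/\eta},\qquad\Prob(Y\notin W)<\eta,\qquad R_X\ge0\ \text{ on }W^\perp.
\]
\end{corollary}

\begin{proof}
Let $g$ be the PMF of $Y$, and let $W$ be spanned by the points with $g(y)\ge e^{-B/\eta}$. Markov's inequality, in its strict form, gives $\Prob(-\log g(Y)>B/\eta)<\eta$. Hence $R_Y>1-2\eta\ge0$ on $W^\perp$. Since $R_X(0)=1$, Lemma~\ref{lem:sign} gives the last assertion.
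\end{proof}

\section{Entropic symmetrization resistance under a bias constraint}\label{sec:bias}

\subsection{A dimension-free inequality}

We first show that a symmetrizer of a biased bit can be nearly symmetric only if all its atoms are small.

\begin{lemma}\label{lem:TV}
Let $X\in\{\pm1\}$, and let $Y$ be a symmetrizer of $X$ with PMF $g$. Then
\[
\TV(Y,-Y)\ge|\E X|\max_yg(y)\ge|\E X|\,e^{-H(Y)}.
\]
\end{lemma}

\begin{proof}
Put $\gamma=\E X$, and split $g=g_s+g_a$ into its even and odd parts. Then $\TV(Y,-Y)=\|g_a\|_1$. The odd part of the PMF of $X+Y$ vanishes, which means that
\[
\gamma\big(g_s(z+1)-g_s(z-1)\big)=g_a(z+1)+g_a(z-1)\qquad(z\in\R).
\]
Sum this over $z=y-1,y-3,\dots$, and subtract the sum over $z=y+1,y+3,\dots$. The result is
\[
\gamma g_s(y)=\sum_{j\ge1}\big(g_a(y-2j)-g_a(y+2j)\big).
\]
Therefore $|\gamma|g(y)\le\sum_{j\in\Z}|g_a(y+2j)|\le\|g_a\|_1$. The second inequality holds because $H(Y)\ge-\log\max_yg(y)$.
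\end{proof}

The next proof couples two copies of $(X,Y)$ through their sums. This is a version of the conditionally independent trials used in entropic sumset theory \cite{Tao}. Write $X_{<i}=(X_1,\dots,X_{i-1})$.

\begin{theorem}\label{thm:free}
If $Y$ symmetrizes $X\in\cube$, then
\begin{equation}\label{eq:free}
H(Y)\ge\sum_{i=1}^d\TV(Y_i,-Y_i)\,H(X_i\mid X_{<i}).
\end{equation}
Consequently, $H(Y)e^{H(Y)}\ge\gamma H(X)$ whenever $|\E X_i|\ge\gamma$ for all $i$.
\end{theorem}

\begin{proof}
Since $X+Y$ is symmetric, we can construct a copy $(X',Y')$ of the pair $(X,Y)$ on the same space with $X'+Y'=-(X+Y)$. Thus
\begin{equation}\label{eq:couple}
X+X'=-(Y+Y').
\end{equation}
Fix $i$, and let $\mathcal G_i$ be the $\sigma$-field generated by $Y$, $Y'$ and $X_{<i}$. By \eqref{eq:couple}, it is also generated by $Y$, $Y'$ and $X'_{<i}$. Let the random variable $L_i$ be the entropy of the conditional law of $X_i$ given $\mathcal G_i$. By \eqref{eq:couple} again, $L_i$ is also the entropy of the conditional law of $X_i'$ given $\mathcal G_i$.

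If $Y_i+Y_i'\ne0$, then $X_i=X_i'=-(Y_i+Y_i')/2$, so $L_i=0$. It follows that, for each $y$,
\[
\E[L_i;\,Y_i=y]=\E[L_i;\,Y_i'=-y].
\]
Let $g_i$ be the PMF of $Y_i$ and put $H_i=H(X_i\mid X_{<i})$. Conditioning on $Y_i=y$ leaves the law of $X$ unchanged, and further conditioning reduces entropy. So the left side is at most $g_i(y)H_i$. For the same reason, the right side is at most $g_i(-y)H_i$. Hence
\[
\E L_i\le H_i\sum_y\min\{g_i(y),g_i(-y)\}=H_i\big(1-\TV(Y_i,-Y_i)\big).
\]
By the chain rule, $\sum_iH_i=H(X)$ and $\sum_i\E L_i=H(X\mid Y,Y')$. The right side of \eqref{eq:free} is therefore at most
\[
I(X;Y,Y')=I(X;Y'\mid Y)\le H(Y')=H(Y).
\]
For the last assertion, note that $Y_i$ symmetrizes $X_i$ and $H(Y_i)\le H(Y)$, and apply Lemma~\ref{lem:TV}.
\end{proof}

\subsection{A matching example}

\begin{proposition}\label{prop:bias}
Let $0<\gamma<1$ and $\lambda=(1-\gamma)/4$, and let $X$ have PMF
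\[
f=\lambda U+(1-\lambda)D+\gamma\Delta.
\]
Then $\E X_i=\gamma$ for all $i$, and
\[
H(X)\ge\frac{(1-\gamma)d}{6},\qquad A_H(X)\le\log(2+\gamma d)+C.
\]
\end{proposition}

\begin{proof}
Since $\gamma\le1-\lambda$, the function $(1-\lambda)D+\gamma\Delta$ is nonnegative. Concavity of entropy gives $H(X)\ge\lambda d\log2\ge(1-\gamma)d/6$.

Put $f_0=\lambda U+(1-\lambda)D$. We construct a local inverse of $f_0$ with norm bounded independently of $d$. Fix a smooth, even, $\pi$-periodic function $\chi$ that equals $1$ where $\dist(s,\pi\Z)\le\pi/4$ and $0$ where $\dist(s,\pi\Z)\ge\pi/3$. On its support, $|\cos s|\ge1/2$. For $j\ge0$, let $\nu_j$ be the real even function supported on $\Z\one$ with
\[
\hat\nu_j(t)=\frac{\chi(s)}{\cos^{j+1}s},\qquad s=s(t).
\]
This function of $s$ and its first two derivatives are bounded by $C(j+1)^22^j$. By Cauchy--Schwarz and Parseval's identity in one variable, $\|\nu_j\|_*\le C(j+1)^22^j$. Also $\|U^{*j}\|_*\le j+1$ and $\lambda/(1-\lambda)\le1/3$. Hence the even function
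\[
w_0=\sum_{j\ge0}\frac{(-\lambda)^j}{(1-\lambda)^{j+1}}\,\nu_j*U^{*j}
\]
satisfies $\|w_0\|_*\le C\sum_j(j+1)^3(2/3)^j\le C$. Summing a geometric series shows that $\hat f_0(t)\hat w_0(t)=\chi(s(t))$.

Take $g_0$ from Lemma~\ref{lem:window} with $\sigma=1/(2+\gamma d)$ and $\tau=1$, and put $w=g_0*w_0$. Since $\chi(s(t))=1$ on the support of $\hat g_0$, we have $f_0*w=g_0$. Apply Lemma~\ref{lem:repair}, in which now
\[
a\ge\frac{1-\lambda}{2}\ge\frac38,\qquad q=-\gamma\,(\Delta*g_0)*w_0.
\]
Let $Y$ be the resulting symmetrizer, with remainder $r$.

Since $\|g_0\|_*\le C/\sigma$, we have $\|r\|_*\le C/\sigma$, and so $\E|Y_1|\le C/\sigma$. Gibbs' inequality against the PMF on $\Z$ proportional to $e^{-\sigma|k|}$ gives
\[
H(Y_1)\le\log(1/\sigma)+C.
\]
Next, consider the seminorm $N(y)=\frac12\max_i|y_i-y_1|$. It vanishes on $\R\one$ and is at most $\max_i|y_i|$. Therefore
\[
\|r\|_N\le C\gamma\,\|\Delta*g_0\|_1\,\|w_0\|_*\le C\gamma\sigma.
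\]
The map $y\mapsto y-y_1\one$ sends $g_0$ to $\delta_0$, and sends $r$ to a function $r'$ with $\|r'\|_*\le2\|r\|_N$. By Lemma~\ref{lem:mix},
\[
H(Y-Y_1\one)\le\log2+Cd\gamma\sigma\le C.
\]
Since $H(Y)\le H(Y_1)+H(Y-Y_1\one)$, the proof is complete.
\end{proof}

\begin{theorem}\label{thm:order}
For $d\ge1$ and $0\le\gamma<1$,
\[
\frac{\log(2+\gamma d)}{2d}\le c_d(\gamma)\le\frac{C\log(2+\gamma d)}{(1-\gamma)d}.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:bias} gives the upper bound for $\gamma>0$. The case $\gamma=0$ follows because $c_d$ is nondecreasing.

For the lower bound, let $Y$ be a symmetrizer of finite entropy of an admissible $X$ with $|\E X_i|\ge\gamma$ for all $i$. Put $\kappa=dH(Y)/H(X)$. Then $\kappa\ge1$ by \eqref{eq:MP}, and $\kappa\ge H(Y)$ because $H(X)\le d$. Theorem~\ref{thm:free} now gives $\kappa e^\kappa\ge\gamma d$. Hence
\[
e^{2\kappa}\ge(1+\kappa)e^\kappa\ge2+\gamma d.\qedhere
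\]
\end{proof}

\section{Symmetrizers of bounded entropy}\label{sec:bounded}

\subsection{A construction from P\'olya's urn}

The series defining $w_0$ converges only when $D$ carries most of the mass. To reach higher entropy, we replace $U$ by the law of $d$ draws from P\'olya's urn,
\[
P(x)=\int_0^1p^k(1-p)^{d-k}\,dp,\qquad k=|\{i:x_i=1\}|.
\]
This PMF is even. By concavity of entropy,
\begin{equation}\label{eq:half}
H(P)\ge d\int_0^1H_B(p)\,dp=\frac d2.
\end{equation}

\begin{lemma}\label{lem:polya}
If $s=s(t)$ satisfies $|s|<\pi$, then $\displaystyle\hat P(t)\ge-\frac{\sin|s|}{\pi-|s|}$.
\end{lemma}

\begin{proof}
Let $A,B,V_1,\dots,V_d$ be independent and uniform on the circle $[0,1)$. Put $X_j=1$ if $V_j$ lies on the positively oriented arc from $A$ to $B$, and $X_j=-1$ otherwise. The length of this arc is the fractional part $\{B-A\}$, which is uniform. Thus $X$ has law $P$.

Let $T(x)=\sum_{j:V_j<x}t_j-sx$. Considering the cases $A<B$ and $A>B$ separately, we find that almost surely
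\[
t\cdot X=2T(B)-2T(A)+s\,(2\{B-A\}-1).
\]
The function $x\mapsto e^{is(2\{x\}-1)}$ has Fourier coefficients $\sin s/(s-\pi l)$, $l\in\Z$, interpreted as $1$ when $s=l=0$. Integrating over $A$ and $B$ gives
\[
\E\big[e^{it\cdot X}\mid V_1,\dots,V_d\big]=\sum_{l\in\Z}\frac{\sin s}{s-\pi l}\,\bigg|\int_0^1e^{2iT(x)}e^{2\pi ilx}\,dx\bigg|^2.
\]
By Parseval's identity, the squared integrals sum to $1$. The smallest of the coefficients is $-\sin|s|/(\pi-|s|)$.
\end{proof}

\begin{theorem}\label{thm:construct}
Let $0<\lambda<1$ and $0<\sigma\le\pi/4$ satisfy $\lambda\tan\sigma<(1-\lambda)(\pi-\sigma)$. Then, for every $d\ge1$,
\[
F_d\Big(\frac\lambda2\Big)\le\frac12\log\bigg(2\pi e\Big(\frac{\pi^2}{4\sigma^2}+\frac1{12}\Big)\bigg).
\]
\end{theorem}

\begin{proof}
Let $f_0=\lambda P+(1-\lambda)D$. By concavity and \eqref{eq:half}, $H(f_0)>\lambda d/2$. If $s=s(t)$ satisfies $|s|\le\sigma$, then Lemma~\ref{lem:polya} gives
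\[
\hat f_0(t)\ge\Big(1-\lambda-\lambda\frac{\tan|s|}{\pi-|s|}\Big)\cos s>0.
\]
By \eqref{eq:anti}, $\hat f_0$ has no zero on the closed set where $\dist(s(t),\pi\Z)\le\sigma$.

Take $J$ and $g_0$ from Lemma~\ref{lem:window}. The quotient $\hat g_0/\hat f_0$, extended by zero outside this closed set, is smooth, real, even and $2\pi$-periodic in each variable. It is therefore $\hat w$ for a real, even, rapidly decreasing $w$, and $f_0*w=g_0$.

Apply Lemma~\ref{lem:repair} and let $\gamma\downarrow0$ with $d$ fixed. Here $q=-\gamma\Delta*w$, so $\|r\|_*\to0$. By continuity, $H(f_0+\gamma\Delta)>\lambda d/2$ for small $\gamma$. Lemma~\ref{lem:mix} now shows that $F_d(\lambda/2)\le H(J)$.

Finally, $H(J)$ is the differential entropy of $J$ plus an independent uniform variable on $[-\frac12,\frac12]$. The Gaussian maximum entropy bound \cite{CT} gives $H(J)\le\frac12\log(2\pi e(\E J^2+\frac1{12}))$. Let $\tau\downarrow0$.
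\end{proof}

\begin{corollary}\label{cor:upper}
For every $d\ge1$ and $0<\varepsilon\le1/4$,
\[
c_d(0)\le\frac{6.1}{d},\qquad F_d\Big(\frac12-\varepsilon\Big)\le\log\frac1\varepsilon+1.
\]
\end{corollary}

\begin{proof}
The choice $\lambda=0.7$, $\sigma=\pi/4$ is allowed because $0.7<0.225\pi$. It gives $F_d(0.35)\le\frac12\log(49\pi e/6)<2.13$, and $2.13/0.35<6.1$.

The choice $\lambda=1-2\varepsilon$, $\sigma=\pi\varepsilon$ is allowed because $\tan(\pi\varepsilon)\le4\varepsilon<2\varepsilon\cdot3\pi/4$. It gives
\[
F_d\Big(\frac12-\varepsilon\Big)\le\log\frac1\varepsilon+\frac12\log\frac{49\pi e}{96}<\log\frac1\varepsilon+1.\qedhere
\]
\end{proof}

\subsection{The threshold at half a nat}

Put $h(x)=H_B((1+x)/2)$ for $x\in[-1,1]$. The next lemma reduces the lower bound to a question about a single real random variable.

\begin{lemma}\label{lem:block}
Let $X\in\cube$, let $W\subseteq\R^d$ be a subspace of dimension at most $K$, where $K\ge1$, and let $0<\delta<1$. There are an index $i$, a vector $z\in W^\perp$ and a random variable $\xi\in[-1,1]$ such that
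\begin{equation}\label{eq:blockH}
\E h(\xi)\ge\frac{H(X)}d-\delta-\Big(\frac{9K}{\delta^3}\Big)^{K/2}\frac{\log(d+1)}{d},
\end{equation}
and, for all $s\in\R$ and $k\in\Z$,
\begin{equation}\label{eq:blockR}
\big|R_X\big(s\be_i+(\pi k-s)z\big)-(-1)^kR_\xi(\pi k-s)\big|\le2\delta\,|\pi k-s|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $W$, and put $v_j=\sqrt d\,\Pi\be_j$. Since $\sum_j|v_j|^2\le Kd$, at most $\delta d$ indices have $|v_j|>\sqrt{K/\delta}$. Discard these indices. By the usual volume bound, the ball of radius $\sqrt{K/\delta}$ in $W$ can be covered by at most $M=(9K/\delta^3)^{K/2}$ balls of radius $\delta$. So the remaining indices split into at most $M$ nonempty blocks, within each of which the vectors $v_j$ are at distance at most $2\delta$ from one another.

For a block $S$, let $u_S=|S|^{-1}\sum_{j\in S}\be_j$. By conditioning on $u_S\cdot X$ and using $\binom nk\le e^{nH_B(k/n)}$, we get
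\[
H\big((X_j)_{j\in S}\big)\le\log(d+1)+|S|\,\E h(u_S\cdot X).
\]
Subadditivity then gives $H(X)\le\delta d+M\log(d+1)+d\max_S\E h(u_S\cdot X)$. Choose a maximizing block $S$ and put $\xi=u_S\cdot X$. This proves \eqref{eq:blockH}.

Take any $i\in S$, and let $z=(I-\Pi)(\be_i-u_S)$. Since $|\Pi(\be_i-u_S)|\le2\delta/\sqrt d$ and $|X|=\sqrt d$, we have $|z\cdot X-(X_i-\xi)|\le2\delta$. So $(s\be_i+(\pi k-s)z)\cdot X$ is within $2\delta|\pi k-s|$ of $\pi kX_i-(\pi k-s)\xi$. Taking cosines and expectations gives \eqref{eq:blockR}.
\end{proof}

\begin{lemma}\label{lem:one}
There are numbers $a_k\ge2/(\pi^2k^2)$ with $\sum_{k\ge1}a_k<\infty$ such that every random variable $\xi\in[-1,1]$ satisfies
\begin{equation}\label{eq:fourier}
\frac12-\E h(\xi)=\sum_{k\ge1}a_kb_k,\qquad\text{where } b_k=(-1)^kR_\xi(\pi k).
\end{equation}
If $b_k\ge0$ for all $k$ and $\E h(\xi)\ge\frac12-\varepsilon$, then $R_\xi(\pi-s)>0$ whenever $\pi^3\varepsilon/2<s<\pi$.
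\end{lemma}

\begin{proof}
Since $H_B''(p)=-1/(p(1-p))$, two integrations by parts give
\[
a_k:=-2\int_0^1H_B(p)\cos(2\pi kp)\,dp=\frac1{2\pi^2k^2}\int_0^1\frac{1-\cos(2\pi kp)}{p(1-p)}\,dp.
\]
The last integral is at least $4$ and is $O(\log(k+1))$. Thus $H_B(p)=\frac12-\sum_ka_k\cos(2\pi kp)$ uniformly on $[0,1]$. Substituting $p=(1+\xi)/2$ proves \eqref{eq:fourier}.

Now let $\theta=\pi-s\in(0,\pi)$. The absolutely convergent Fourier series of $\cos(\theta x)$ on $[-1,1]$ gives
\[
R_\xi(\theta)=\theta\sin\theta\,\bigg(\frac1{\theta^2}-\sum_{k\ge1}\frac{2b_k}{\pi^2k^2-\theta^2}\bigg).
\]
Since $\pi^2k^2-\theta^2\ge k^2(\pi^2-\theta^2)$ and $b_k\ge0$, the sum is at most $\pi^2\varepsilon/(\pi^2-\theta^2)$ by \eqref{eq:fourier}. So $R_\xi(\theta)>0$ as soon as $\varepsilon<\theta^{-2}-\pi^{-2}$. By convexity, $\theta^{-2}-\pi^{-2}\ge2s/\pi^3$.
\end{proof}

\begin{theorem}\label{thm:lower}
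For $0<\varepsilon\le1/4$,
\[
\liminf_{d\to\infty}F_d\Big(\frac12-\varepsilon\Big)\ge\log\frac1{2\pi^2\varepsilon}>\log\frac1\varepsilon-3.
\]
\end{theorem}

\begin{proof}
Suppose that, along a sequence of dimensions $d\to\infty$, there are admissible vectors $X$ with $H(X)\ge(\frac12-\varepsilon)d$ and symmetrizers $Y$ with $H(Y)\le B$. We must show that $e^{-B}\le2\pi^2\varepsilon$. We may assume $\pi^2\varepsilon<1$. Fix $0<\eta\le1/2$ and $\pi^3\varepsilon/2<\sigma<\pi/2$.

In each of these dimensions, take $W$ from Corollary~\ref{cor:subspace}. Apply Lemma~\ref{lem:block} with $K=e^{B/\eta}$ and with $\delta=\delta_d\to0$ so slowly that the last term of \eqref{eq:blockH} tends to zero. This yields $i$, $z$ and $\xi_d$. After passing to a subsequence, $\xi_d$ converges in law to some $\xi$, and $R_{\xi_d}\to R_\xi$ uniformly on compact sets. By \eqref{eq:blockH}, $\E h(\xi)\ge\frac12-\varepsilon$. Since $R_X\ge0$ on $W^\perp$, taking $s=0$ in \eqref{eq:blockR} shows that $(-1)^kR_\xi(\pi k)\ge0$ for all $k$.

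By Lemma~\ref{lem:one}, $R_\xi(\pi-s)$ has a positive minimum over $s\in[\sigma,\pi/2]$. Hence, by \eqref{eq:blockR} with $k=1$, we can fix a large $d$ for which
\[
R_X\big(s\be_i+(\pi-s)z\big)<0<\cos s=R_X(s\be_i)\qquad(\sigma\le s<\pi/2).
\]
Since $R_X$ is even and satisfies \eqref{eq:anti}, it takes both signs on the line $s\be_i+\R z$ whenever $\sigma\le\dist(s,\pi\Z)<\pi/2$. By Lemma~\ref{lem:sign}, $R_Y(t)=0$ at some point $t$ of that line. On the event $Y\in W$ we have $t\cdot Y=sY_i$. Therefore
\[
|R_{Y_i}(s)|\le2\eta\qquad\text{whenever }\sigma\le\dist(s,\pi\Z)<\pi/2.
\]
Let $\tilde Y_i$ be an independent copy of $Y_i$. Averaging over $s$, and then using Jensen's inequality, we obtain
\[
\frac{2\sigma}{\pi}+4\eta^2\ge\lim_{T\to\infty}\frac1{2T}\int_{-T}^TR_{Y_i}(s)^2\,ds
=\frac{\Prob(Y_i=\tilde Y_i)+\Prob(Y_i=-\tilde Y_i)}2\ge\frac{e^{-H(Y_i)}}2\ge\frac{e^{-B}}2.
\]
Let $\eta\downarrow0$ and $\sigma\downarrow\pi^3\varepsilon/2$.
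\end{proof}

Since $F_d$ is nondecreasing, Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} together prove Theorem~\ref{thm:B}.

\section{Entropy rates above the threshold}\label{sec:above}

\subsection{Lower bounds}

\begin{theorem}\label{thm:above}
Fix $1/2<\alpha<\log2$. As $d\to\infty$,
\[
F_d(\alpha)\ge\Big(\frac12-o(1)\Big)\log\log d.
\]
If $\alpha>\log2-1/6\approx0.5265$, then $F_d(\alpha)\ge\frac12\log d-O_\alpha(1)$.
\end{theorem}

\begin{proof}
Let $Y$ be a symmetrizer of finite entropy of an admissible $X$ with $H(X)\ge\alpha d$. Put $K=e^{2H(Y)}$. By Corollary~\ref{cor:subspace}, $R_X\ge0$ on $W^\perp$ for some subspace $W$ of dimension at most $K$.

Take $\xi$ from Lemma~\ref{lem:block}. By \eqref{eq:blockR} with $s=0$ and by \eqref{eq:fourier},
\[
\E h(\xi)\le\frac12+\omega(\delta),\qquad\omega(\delta)=\sum_{k\ge1}a_k\min\{1,2\pi k\delta\}.
\]
Since $\omega(\delta)\to0$ as $\delta\to0$, we can fix $\delta=\delta(\alpha)$ with $\delta+\omega(\delta)<\alpha-\frac12$. Then \eqref{eq:blockH} shows that $(9K/\delta^3)^{K/2}$ is at least a positive constant times $d/\log(d+1)$. Hence $K\ge(\log d)^{1-o(1)}$, which is the first claim.

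For the second, let $\Pi$ be the orthogonal projection onto $W$ and put $\zeta=\Pi X$. Evaluating $R_X$ at $\pi k(I-\Pi)\be_i$ gives $(-1)^k\E\cos(\pi k\zeta_i)\ge0$. For every real $x$,
\[
x^2\ge\dist(x,2\Z)^2=\frac13+\sum_{k\ge1}\frac{4(-1)^k}{\pi^2k^2}\cos(\pi kx).
\]
Thus $\E|\Pi X|^2\ge d/3$. On the other hand, let $G$ be a standard Gaussian vector in $W$, and let $0<\beta<1$. Then
\[
\sum_xU(x)\,e^{\beta|\Pi x|^2/2}=\E\prod_i\cosh(\sqrt\beta\,G_i)\le\E e^{\beta|G|^2/2}\le(1-\beta)^{-K/2}.
\]
Gibbs' variational inequality now gives
\[
\alpha d\le H(X)\le\Big(\log2-\frac\beta6\Big)d+\frac K2\log\frac1{1-\beta}.
\]
Choose $\beta$ with $\log2-\beta/6<\alpha$. Then $K$ is at least a positive constant times $d$.
\end{proof}

\subsection{Nearly uniform laws}

Even very close to the uniform law, a symmetrizer can have entropy far below $d$.

\begin{theorem}\label{thm:sqrt}
Let $e^{-d}\le\varepsilon\le e^{-1}$. There is an admissible $X$, whose law is within total variation distance $\varepsilon$ of $U$, such that
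\[
H(X)\ge(1-\varepsilon)d\log2,\qquad A_H(X)\le C\sqrt{d\log(1/\varepsilon)}\,\log(d+1).
\]
In particular, $F_d(\alpha)=O_\alpha(\sqrt d\log d)$ as $d\to\infty$, for every $\alpha<\log2$.
\end{theorem}

\begin{proof}
Put $L=\log(1/\varepsilon)$, $n=\lceil\sqrt{d/L}\,\rceil$ and $k=\lceil21\sqrt{dL}\,\rceil$. Then $kn\ge e^3d$ and $(n+1)L\le3\sqrt{dL}$.

By Carath\'eodory's theorem, there is a PMF $V$ on at most $(d+1)^k$ points of $\cube$ whose moments $V_S=\sum_xV(x)\prod_{i\in S}x_i$ vanish for $1\le|S|\le k$. This is a standard way to obtain small sample spaces; see \cite{KM}. Averaging with the reflection, we may take $V$ even, with support of size at most $2(d+1)^k$.

For $x\in\cube$, the formula for binomial probabilities gives
\[
U^{*n}(y-x)=U^{*(n+1)}(y)\prod_{i=1}^d\Big(1+\frac{x_iy_i}{n+1}\Big).
\]
Under $U^{*(n+1)}$, the coordinates $y_i$ are independent, with mean $0$ and variance $n+1$. Average over $x\sim V$, and use Cauchy--Schwarz and orthogonality. This gives
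\begin{equation}\label{eq:fool}
\|U^{*n}*(V-U)\|_1^2\le\sum_{S\ne\emptyset}\frac{V_S^2}{(n+1)^{|S|}}\le\sum_{j>k}\Big(\frac{ed}{jn}\Big)^j\le e^{-2k}.
\end{equation}

Let $f_0=(1-\varepsilon)U+\varepsilon D$, $f_1=(1-\varepsilon)V+\varepsilon D$ and $c=(1-\varepsilon)/\varepsilon$. Define
\[
g_0=f_1*D^{*n},\qquad w=D^{*n}+\frac1\varepsilon\,(f_1-f_0)*\sum_{j=0}^{n-1}(-c)^j\,U^{*j}*D^{*(n-1-j)}.
\]
The function $w$ is even and finitely supported. Since $f_0/\varepsilon=D+cU$, the sum telescopes on convolution with $f_0$, and
\[
f_0*w-g_0=-(-c)^n(1-\varepsilon)\,U^{*n}*(V-U).
\]
By \eqref{eq:fool}, $\|f_0*w-g_0\|_*<(n+2)e^{nL-k}$. Apply Lemma~\ref{lem:repair}, with $a\ge\varepsilon/2$. For all small $\gamma$,
\[
d\,\|r\|_*\le18d(n+2)\,e^{(n+1)L-k}\le18d(2\sqrt d+2)\,e^{-18\sqrt d}\le C.
\]
Also $H(g_0)\le\log(2(d+1)^k+2)+\log(n+1)$. Lemma~\ref{lem:mix} therefore gives the bound on $A_H(X)$ for $X\sim f_0+\gamma\Delta$. The strict inequalities $\TV(f_0,U)<\varepsilon$ and $H(f_0)>(1-\varepsilon)d\log2$ persist for small $\gamma$.
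\end{proof}

\section{Variance symmetrization resistance on the hypercube}\label{sec:var}

Let $\|M\|_{1,1}=\sum_{i,j}|M_{ij}|$. Madiman and Pollard \cite[Section 4.2]{MP} also proved that $\|\Cov(Y)\|_{1,1}\ge\frac1d\|\Cov(X)\|_{1,1}$ when $Y$ symmetrizes an admissible $X$. Lemma~\ref{lem:repair} shows that at most a logarithmic factor can be gained here.

\begin{theorem}\label{thm:var}
For every $d\ge1$, there is an admissible $X\in\cube$ with a finitely supported symmetrizer $Y$ such that
\[
\|\Cov(Y)\|_{1,1}\le\frac{6(2+\log_2d)}{d}\,\|\Cov(X)\|_{1,1}.
\]
\end{theorem}

\begin{proof}
Let $k$ be the least positive odd integer with $2^k\ge d$, so that $k\le2+\log_2d$. Put
\[
f_0=\frac{2U+D}{3},\qquad g_0=\frac{2^kU^{*k}+D^{*k}}{2^k+1}.
\]
Since $x+y$ divides $x^k+y^k$, we have $g_0=f_0*w$ for a finitely supported even $w$. Moreover,
\[
\|\Cov(f_0)\|_{1,1}=\frac{2d+d^2}3>\frac{d^2}3,\qquad\|\Cov(g_0)\|_{1,1}=\frac{k(2^kd+d^2)}{2^k+1}<2kd.
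\]
Let $\gamma\downarrow0$ in Lemma~\ref{lem:repair}. Then $f\to f_0$ and $g\to g_0$, with supports in a fixed finite set. Both strict inequalities therefore hold for $f$ and $g$ when $\gamma$ is small.
\end{proof}

\section{Remarks}\label{sec:remarks}

The examples of Section~\ref{sec:bounded} have biases that tend to zero as $d$ grows. This cannot be avoided: by Theorem~\ref{thm:free}, linear entropy together with a symmetrizer of bounded entropy forces $\min_i|\E X_i|=O(1/d)$. Proposition~\ref{prop:bias} shows that a bias of order $1/d$ is attainable. For fixed $\gamma\in(0,1)$, the same two results give
\[
\log d-\log\log d-O_\gamma(1)\le A_H(X)\le\log d+C
\]
for the explicit law of Proposition~\ref{prop:bias}. In particular, the factor $e^{H(Y)}$ in Theorem~\ref{thm:free} cannot be replaced by a constant multiple of $e^{\theta H(Y)}$ for any $\theta<1$.

Three questions are left open. We do not know whether $d\,c_d(0)$ converges, or to what value in $[1,6.1]$. We do not know whether the logarithm in Theorem~\ref{thm:var} is needed. Finally, Theorems~\ref{thm:above} and~\ref{thm:sqrt} leave a wide gap in the growth of $F_d(\alpha)$ for $1/2<\alpha<\log2$. Corollary~\ref{cor:subspace} gives no information once $H(Y)\ge\frac12\log d$, so a polynomial lower bound would require a different argument.

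\end{document}
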